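\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Dphi}{D_\phi}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\risk}{\mathrm{Risk}}
\newcommand{\ri}{\mathrm{ri}}
\newcommand{\step}[2]{\par\medskip\noindent\underline{\smash{Step #1:}} \emph{#2}}

\title{A Three-Term Basic Inequality for Mirror Descent,\\
with a Sharp $\log\log d$ Training Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bregman-regularized estimator satisfies a basic inequality with three
divergence terms. The basic inequality of Paik, Zhou, Telgarsky, and Tibshirani
for early-stopped mirror descent has only two: it lacks the penalty of the
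iterate itself. We ask what fraction of this term can be restored, and answer
the question for least squares and for generalized linear models with bounded
linear predictors. For every mirror map, a fraction $1/(\chi\log T+O(1))$
remains after $T$ steps. Here $\chi$ is the largest ratio of Kullback-Leibler
(KL) divergence to squared Fisher-Rao distance in the response family, and
equals $1/2$ for least squares.

For exponentiated gradient descent in dimension $d$, this decay stops at
$T\approx\log d$. We deduce a training envelope in the KL penalty, and prove
that the best possible ratio of its penalty factors is
$(\chi+o(1))\log\min\{T,\log d\}$. As an application, we reduce the dimension
dependence in the existing excess risk bound for this algorithm from
$\sqrt{\log d}$ to $\sqrt{\log\log d}$.
\end{abstract}

\section{Introduction}

This paper studies one term that separates early stopping from explicit
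regularization. Let $f$ be a convex loss, $\Dphi$ the Bregman divergence of a
potential $\phi$, and $\hat\theta_\lambda$ the solution of
\[
\min_\theta\; f(\theta)+\lambda\Dphi(\theta,\theta_0).
\]
By the three-point lemma of \citet{chen1993}, every reference point $z$
satisfies
\begin{equation}\label{eq:explicit}
f(\hat\theta_\lambda)-f(z)\le\lambda\Big(\Dphi(z,\theta_0)
-\Dphi(z,\hat\theta_\lambda)-\Dphi(\hat\theta_\lambda,\theta_0)\Big).
\end{equation}
\citet{paik2025} give a counterpart for $T$ steps of mirror descent on $f$,
started at $\theta_0$ with step size $\eta$. With $\lambda_T=1/(\eta T)$, their
\emph{basic inequality} reads
\begin{equation}\label{eq:two}
f(\theta_T)-f(z)\le\lambda_T\Big(\Dphi(z,\theta_0)-\Dphi(z,\theta_T)\Big).
\end{equation}
The term present in \eqref{eq:explicit} and absent from \eqref{eq:two} is the
penalty of the estimator, which is the quantity that regularization is meant to
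control.

Without it, \citet{paik2025} measure the iterate in a norm. They derive
\emph{training envelopes}, which place the penalized loss of $\theta_T$ between
the optimal penalized losses at two different penalty factors. For exponentiated
gradient descent (EGD) on the $d$-dimensional simplex, the ratio of these
factors is $2d+2$ with a squared $\ell_1$ penalty, and $O(\log d)$ with an
$\ell_1$ penalty once the iterate has moved away from $\theta_0$. An envelope in
the KL divergence, the penalty native to this algorithm, appears there only as an
experiment on linear, logistic, and Poisson regression (their Figure 4).

We ask how much of the third term can be put back. That is, how small can $\rho$
be in
\begin{equation}\label{eq:three}
f(\theta_T)-f(z)\le\lambda_T\Big(\Dphi(z,\theta_0)-\Dphi(z,\theta_T)
-\frac1\rho\Dphi(\theta_T,\theta_0)\Big)\quad\text{for all }z\,?
\end{equation}
For a linear loss, $\theta_T=\hat\theta_{\lambda_T}$ and $\rho=1$. We determine
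the answer to leading order for generalized linear model (GLM) losses.

\subsection{Summary of contributions}

The results involve a constant $\chi$ of the response family, defined in
\eqref{eq:chi}. For least squares $\chi=1/2$, and nothing is assumed about the
data. For other GLMs the linear predictors are assumed bounded.

\begin{itemize}
\item \emph{A three-term basic inequality.} For every potential,
\eqref{eq:three} holds with $\rho=\chi\log T+O(1)$ (Section \ref{sec:basic}).

\item \emph{Training envelopes in the algorithm's own divergence.} Suppose
$\Dphi$ satisfies a triangle inequality up to a factor $K$. Then
\eqref{eq:three} holds with $\rho=(\chi+o(1))\log K$, uniformly in $T$. This
gives an envelope whose ratio is logarithmic in $K$, where arguing from
\eqref{eq:two} gives $2K+2$. For EGD, $K=2+\log d$ (Section \ref{sec:basic}).

\item \emph{A matching lower bound.} The optimal ratio in the KL envelope for EGD
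is $(\chi+o(1))\log\min\{T,\log d\}$. Thus both upper bounds have the right
leading constant, and no dimension-free KL envelope exists, even for least
squares (Section \ref{sec:lower}).

\item \emph{Risk bounds.} Against a KL ball of radius $b$, early-stopped EGD has
excess risk $O(\sigma\sqrt{(b\log\log d+\delta)/n})$ with probability
$1-e^{-\delta}$, up to a discretization term. The bound obtained from
\eqref{eq:two} is $O(\sigma\sqrt{b(\log d+\delta)/n})$ (Section
\ref{sec:risk}).
\end{itemize}

The theorems are proved in the main text, and two supporting lemmas in the
appendix.

\subsection{Related work}

The closest work is \citet{paik2025}, from which we take the notions of basic
inequality and training envelope. Their inequalities cover all smooth convex
losses, whereas ours use the GLM structure. Other ways of controlling the size
of mirror descent iterates rely on regularity of the potential or on strong
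convexity of the loss. \citet{suggala2018} compare optimization and
regularization paths for strongly convex losses. \citet{wegel2025} confine the
early-stopped iterate to a dilate of a convex body, when the potential is
comparable to the squared gauge of that body. \citet{scholpple2026} bound the
norm of an iterate by a multiple of the norm of any point with the same training
loss, with a multiple that depends on the potential. Theorem \ref{thm:time}
below does not depend on the potential or on the conditioning of the design.

Several ingredients of our proofs are known. Retaining the Bregman divergence of
the loss, so that the usual mirror descent bound becomes an identity, is the
starting point of \citet{azizan2019} and \citet{vaskevicius2020}. Using earlier
iterates as reference points and telescoping suffix averages is the technique of
\citet{shamir2013}. It produces a logarithmic factor in the last-iterate error
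of subgradient methods, shown to be necessary by \citet{harvey2019}. We use it
in the opposite direction, to bound from below the amount by which the last
iterate improves on the average loss. Our lower bound builds on the fact that
replicator dynamics with quadratic payoffs preserve Gaussian laws
\citep{oechssler2002}. Such laws can spread out in finite time when the fitness
is convex; see \citet{alfaro2017}.

\section{Basic inequalities and training envelopes}\label{sec:basic}

For a differentiable function $h$, write
$D_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle$. Let $\Omega\subseteq\R^d$ be
convex, and let $\phi:\Omega\to\R$ be convex and differentiable on the relative
interior $\ri(\Omega)$. Given $X\in\R^{n\times d}$ with rows $x_i$, and
$Y\in\R^n$, the GLM loss is
\[
f(\theta)=\frac1n\sum_{i=1}^n\Big(A(x_i^\top\theta)-Y_i\,x_i^\top\theta\Big),
\qquad\text{so that}\qquad
D_f(z,\theta)=\frac1n\sum_{i=1}^n D_A(x_i^\top z,x_i^\top\theta).
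\]
We make three assumptions.
\begin{itemize}
\item[(A1)] $A\in C^3(\R)$ has $A''>0$, and $x_i^\top\theta$ lies in an interval
$I$ for all $i$ and all $\theta\in\Omega$. Either $I$ is compact, or
$A(u)=u^2/2$ (least squares) and $I=\R$.
\item[(A2)] The iterates lie in $\ri(\Omega)$, and
$\langle\nabla\phi(\theta_t)-\nabla\phi(\theta_{t-1})+\eta\nabla f(\theta_{t-1}),
z-z'\rangle=0$ for all $z,z'\in\Omega$ and $t\ge1$.
\item[(A3)] $\eta D_f(z,\theta)\le\Dphi(z,\theta)$ for all
$z,\theta\in\ri(\Omega)$.
\end{itemize}
Assumption (A2) describes mirror descent with no constraint other than $\Omega$,
which includes gradient descent and EGD. Assumption (A3) is the relative
smoothness condition of \citet{bauschke2017}. It holds when $f$ is $L$-smooth,
$\phi$ is $\alpha$-strongly convex in the same norm, and $\eta\le\alpha/L$.

Define
\begin{equation}\label{eq:chi}
\Psi(u)=\int_0^u\sqrt{A''(v)}\,dv,\qquad
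\chi=\sup_{u,v\in I,\;u\ne v}\frac{D_A(u,v)}{(\Psi(u)-\Psi(v))^2}.
\end{equation}
In the exponential family with cumulant function $A$, the numerator is a KL
divergence and the denominator is the squared Fisher-Rao distance. Always
$\chi\ge1/2$, with equality for least squares. For $I=[-B,B]$, we have
$\chi\le1/2+B/4$ in logistic regression and $\chi\le1/2+B/2$ in Poisson
regression (Appendix \ref{app:kl}).

\subsection{Mirror descent}

Our first result restores the third term for an arbitrary potential.

\begin{theorem}\label{thm:time}
Under (A1)--(A3), for every $T\ge2$ and $z\in\Omega$, inequality
\eqref{eq:three} holds with
\[
\rho=\chi\log T+C.
\]
The constant $C$ depends only on $A$ and $I$. For least squares one may take
$C=8$.
\end{theorem}

The proof reduces to an inequality about real sequences, proved in Appendix
\ref{app:seq}.

\begin{lemma}\label{lem:seq}
Let $A,I$ be as in (A1). There is a constant $C_0=C_0(A,I)$, equal to $6$ for
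least squares, such that for all $T\ge2$, $1\le m\le T$, and
$u_1,\dots,u_{T+1},\zeta\in I$,
\[
\frac1{mT}\sum_{i=1}^m\sum_{j=2}^{T+1}D_A(u_i,u_j)
\le\Big(\chi\log\frac Tm+C_0\Big)
\bigg(\sum_{1\le i<j\le T}\frac{D_A(u_j,u_i)}{j(j-1)}
+\frac1T\sum_{j=2}^{T+1}D_A(\zeta,u_j)\bigg).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:time}]
Set $C=C_0+2$. We compute the slack in \eqref{eq:two} exactly, and then compare
it with $\Dphi(\theta_T,\theta_0)$.

\step{1}{Computing the slack.} For $t\ge1$, put
\[
F_t=f(\theta_t)+\tfrac1\eta\Dphi(\theta_t,\theta_{t-1})-D_f(\theta_t,\theta_{t-1}).
\]
The three-point identity and (A2) give
\begin{align}
\Dphi(z,\theta_{t-1})-\Dphi(z,\theta_t)
&=\Dphi(\theta_t,\theta_{t-1})+\eta\langle\nabla f(\theta_{t-1}),\theta_t-z\rangle
\notag\\
&=\eta\big(F_t-f(z)+D_f(z,\theta_{t-1})\big).\label{eq:onestep}
\end{align}
By (A3), and by \eqref{eq:onestep} at $z=\theta_{t-1}$, we have
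$f(\theta_t)\le F_t\le f(\theta_{t-1})$. In particular, both $f(\theta_t)$ and
$F_t$ are nonincreasing. Define the nonnegative quantities
\[
S=\frac1T\sum_{t=1}^TF_t-f(\theta_T),\qquad
Q(z)=\frac1T\sum_{t=0}^{T-1}D_f(z,\theta_t).
\]
Summing \eqref{eq:onestep} over $t=1,\dots,T$ yields
\begin{equation}\label{eq:identity}
f(\theta_T)-f(z)=\lambda_T\big(\Dphi(z,\theta_0)-\Dphi(z,\theta_T)\big)-S-Q(z).
\end{equation}
Hence \eqref{eq:three} is equivalent to
\begin{equation}\label{eq:goal}
\lambda_T\Dphi(\theta_T,\theta_0)\le\rho\,\big(S+Q(z)\big).
\end{equation}

\step{2}{Bounding the slack from below.} For $1\le s\le T$, sum
\eqref{eq:onestep} at $z=\theta_s$ over $t>s$, and use (A3):
\begin{equation}\label{eq:suffix}
\sum_{t=s+1}^T\big(f(\theta_s)-F_t\big)
=\frac1\eta\Dphi(\theta_s,\theta_T)+\sum_{t=s}^{T-1}D_f(\theta_s,\theta_t)
\ge\sum_{t=s+1}^TD_f(\theta_s,\theta_t).
\end{equation}
Let $\bar F_j$ be the mean of the last $j$ of the numbers $F_1,\dots,F_T$. For
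$j=T-s+1\ge2$,
\[
\bar F_j-\bar F_{j-1}=\frac1{j(j-1)}\sum_{t=s+1}^T(F_s-F_t).
\]
Since $F_s\ge f(\theta_s)$ and $S\ge\bar F_T-\bar F_1$, summing over $j$ gives
\begin{equation}\label{eq:slack}
S\ge\sum_{1\le s<t\le T}\frac{D_f(\theta_s,\theta_t)}{(T-s+1)(T-s)}.
\end{equation}

\step{3}{Comparing the slack with the penalty.} For each row $x$ of $X$, apply
Lemma \ref{lem:seq} with $u_j=x^\top\theta_{T+1-j}$ and $\zeta=x^\top z$.
Averaging over the rows and using \eqref{eq:slack}, we get for $1\le m\le T$
\begin{equation}\label{eq:window}
\frac1m\sum_{s=T-m+1}^TQ(\theta_s)
\le\Big(\chi\log\frac Tm+C_0\Big)\big(S+Q(z)\big).
\end{equation}
At the reference point $\theta_T$, identity \eqref{eq:identity} says that
$\lambda_T\Dphi(\theta_T,\theta_0)=S+Q(\theta_T)$. So \eqref{eq:window} with
$m=1$ proves \eqref{eq:goal}.
\end{proof}

The logarithm counts the scales of the remaining time $T-s$. If $\Dphi$ satisfies
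even a poor triangle inequality, the finest scales can be crossed in a single
jump, and the dependence on $T$ disappears.

\begin{theorem}\label{thm:geometry}
Assume (A1)--(A3), and suppose that for some $K\ge1$,
\begin{equation}\label{eq:triangle}
\sqrt{\Dphi(\theta,\theta_0)}\le\sqrt{\Dphi(z,\theta_0)}+\sqrt{K\Dphi(z,\theta)}
\quad\text{for all }z\in\Omega,\ \theta\in\ri(\Omega).
\end{equation}
Then for every $T\ge2$ and $z\in\Omega$, inequality \eqref{eq:three} holds with
$\rho=\big(1+\sqrt{\chi\log K+C}\big)^2$, where $C$ is as in Theorem
\ref{thm:time}.
\end{theorem}

\begin{proof}
Take $m=\lceil T/K\rceil$, so that $T/m\le K$ and $(m-1)/T\le1/K$. Write
$\mathrm{avg}$ for the mean over $s=T-m+1,\dots,T$. For these $s$, the equality
in \eqref{eq:suffix} gives
$\Dphi(\theta_s,\theta_T)\le\eta(m-1)(F_s-f(\theta_T))$. Since
$\bar F_m\le\bar F_T$,
\[
K\lambda_T\,\mathrm{avg}\,\Dphi(\theta_s,\theta_T)\le S.
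\]
Next apply \eqref{eq:identity} at the reference point $\theta_s$. Using
$f(\theta_T)\le f(\theta_s)$, the last display, and \eqref{eq:window},
\[
\lambda_T\,\mathrm{avg}\,\Dphi(\theta_s,\theta_0)
\le\lambda_T\,\mathrm{avg}\,\Dphi(\theta_s,\theta_T)+S+\mathrm{avg}\,Q(\theta_s)
\le(\chi\log K+C)\big(S+Q(z)\big).
\]
Finally, apply \eqref{eq:triangle} to $\theta_T$ with intermediate point
$\theta_s$, average over $s$, and use concavity of the square root. This gives
\[
\sqrt{\lambda_T\Dphi(\theta_T,\theta_0)}
\le\big(\sqrt{\chi\log K+C}+1\big)\sqrt{S+Q(z)},
\]
which is \eqref{eq:goal}.
\end{proof}

Dropping $\Dphi(z,\theta_T)$ from \eqref{eq:three} and optimizing over $z$ gives
an envelope in the divergence itself.

\begin{corollary}\label{cor:envelope}
In the setting of Theorem \ref{thm:time} or Theorem \ref{thm:geometry}, with the
corresponding $\rho$,
\[
\inf_{z\in\Omega}\Big(f(z)+\frac{\lambda_T}\rho\Dphi(z,\theta_0)\Big)
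\le f(\theta_T)+\frac{\lambda_T}\rho\Dphi(\theta_T,\theta_0)
\le\inf_{z\in\Omega}\Big(f(z)+\lambda_T\Dphi(z,\theta_0)\Big).
\]
\end{corollary}

For comparison, \eqref{eq:triangle} implies
$\Dphi(\theta_T,\theta_0)\le2\Dphi(z,\theta_0)+2K\Dphi(z,\theta_T)$. Inserting
this into \eqref{eq:two}, as \citet{paik2025} do with norms, gives the ratio
$2K+2$.

As an example, let $\phi$ be $\alpha$-strongly convex and $G$-smooth on $\R^d$.
The square root of a nonnegative $G$-smooth function is $\sqrt{G/2}$-Lipschitz,
so \eqref{eq:triangle} holds with $K=G/\alpha$. For least squares the ratio is
then $(\frac12+o(1))\log(G/\alpha)$ as $G/\alpha\to\infty$, against $2G/\alpha+2$
for the norm envelope in their Corollary 3.

\subsection{Exponentiated gradient descent}

Now let $\Omega$ be the probability simplex $\Delta_d$ and $\phi$ the negative
entropy, so that $\Dphi=\DKL$. The algorithm is
\[
\theta_0=\pi=(1/d,\dots,1/d),\qquad
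\theta_{t+1,j}\propto\theta_{t,j}\exp\big(-\eta\nabla_jf(\theta_t)\big).
\]
The condition on predictors in (A1) says that the entries of $X$ lie in $I$. By
Pinsker's inequality, (A3) holds when
\begin{equation}\label{eq:step}
\eta L\le1,\qquad\text{where}\quad
L=\Big(\sup_IA''\Big)\cdot\frac1n\sum_{i=1}^n\|x_i\|_\infty^2.
\end{equation}
The next lemma is a Lipschitz form of the classical comparison between KL and
Hellinger distances under a bounded density ratio \citep{birge1998}. It is
proved in Appendix \ref{app:kl}.

\begin{lemma}\label{lem:kl}
For $\Dphi=\DKL$ and $\theta_0=\pi$, condition \eqref{eq:triangle} holds with
$K=2+\log d$.
\end{lemma}

\begin{corollary}\label{cor:egd}
Consider EGD under (A1) and \eqref{eq:step}, and define
\[
\rho_d=\Big(1+\sqrt{\chi\log(2+\log d)+C}\Big)^2=(\chi+o(1))\log\log d.
\]
For every $T\ge2$, inequality \eqref{eq:three} and the envelope in Corollary
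\ref{cor:envelope} hold with $\rho=\min\{\chi\log T+C,\ \rho_d\}$.
\end{corollary}

\section{Optimality of the KL envelope}\label{sec:lower}

We now show that Corollary \ref{cor:egd} is sharp, even if both penalty factors
may be chosen freely. Fix $A$ and $I=[-B,B]$ with $B>0$. Also fix a set of
allowed responses that contains some $y\ne A'(0)$, as the supports of the
Gaussian, Bernoulli, and Poisson families do.

Call a pair $a_1,a_2>0$ \emph{valid} for $(T,d)$ if EGD satisfies
\begin{equation}\label{eq:valid}
f(\theta_T)+a_1\lambda_T\DKL(\theta_T,\pi)\le f(z)+a_2\lambda_T\DKL(z,\pi)
\quad\text{for all }z\in\Delta_d,
\end{equation}
for every $n$, every $X\in I^{n\times d}$, all allowed responses, and every step
size obeying \eqref{eq:step}. Let $\rho^\star(T,d)$ be the infimum of $a_2/a_1$
over valid pairs.

\begin{theorem}\label{thm:sharp}
As $N=\min\{T,\log d\}\to\infty$,
\[
\rho^\star(T,d)=(\chi+o(1))\log N.
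\]
\end{theorem}

The construction is easiest to describe for least squares. Attach a number $x_j$
to each coordinate, and view $\theta$ as a distribution over these numbers. The
loss $-\gamma\cdot\mathrm{mean}-\frac12\cdot\mathrm{variance}$ is a convex
quadratic in $\theta$. If the $x_j$ have a Gaussian histogram, the iterates stay
Gaussian and their precision $\omega_t$ falls linearly in time. Their mean moves
by $\gamma\Lambda$, where $\Lambda=\log(\omega_0/\omega_T)$. So the loss falls by
about $\gamma^2\Lambda$, while $\lambda_T\DKL(\theta_T,\pi)$ is about
$\gamma^2\Lambda^2/2$. With $d$ coordinates one can represent the tails of a
Gaussian of precision nearly $\log d$, which allows $\Lambda\approx\log\log d$.

\begin{proof}
The upper bound is Corollary \ref{cor:egd}. For the lower bound, let $(a_1,a_2)$
be valid for $(T,d)$.

\step{1}{Adding a linear term.} We claim that \eqref{eq:valid} also holds for
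EGD on any loss
\begin{equation}\label{eq:limitloss}
g(\theta)=A(x^\top\theta)+w^\top\theta,\qquad x\in I^d,\ w\in\R^d,
\end{equation}
provided that $\eta\,(\sup_IA'')\|x\|_\infty^2<1$.

Take $n$ observations, all with response $y$. Let the first row of $X$ be $x$,
and let every other row be $(w+yx)/[(n-1)(A'(0)-y)]$, which lies in $I^d$ for
large $n$. As $n\to\infty$, the function $nf-(n-1)A(0)$ and its gradient converge
to $g$ and $\nabla g$, uniformly on $\Delta_d$. Also
$nL\to(\sup_IA'')\|x\|_\infty^2$. Thus the step size $n\eta$ obeys
\eqref{eq:step} for large $n$, and the first $T$ iterates on $f$ with that step
size converge to those on $g$ with step size $\eta$. Multiplying
\eqref{eq:valid} by $n$ and passing to the limit proves the claim.

\step{2}{Bounding $a_2$ from below.} In \eqref{eq:limitloss}, take $x=0$,
$\eta=1/T$, and $w=-\beta e_1$ with $\beta=\log d-\log\log d$. Then
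$\theta_{T,1}=e^\beta/(e^\beta+d-1)\le1/\log d$. At $z=e_1$, inequality
\eqref{eq:valid} gives $a_2\log d\ge\beta(1-\theta_{T,1})$. Hence
\begin{equation}\label{eq:a2}
a_2\ge1-o(1).
\end{equation}

\step{3}{Constructing the instance for $a_1$.} Fix distinct $u_0,u_1\in(-B,B)$.
Replacing $A(u),X,Y$ by $A(-u),-X,-Y$ if necessary, assume $u_0<u_1$. From here
on $N$ is large, and implied constants depend only on $A,B,u_0,u_1$. Set
\[
\tau=\frac N{\log N},\qquad\eta=\frac\tau T,\qquad
\omega_t=(\log N)^4+\eta(T-t),\qquad
\Lambda=\sum_{t=1}^T\frac\eta{\omega_t},\qquad
\gamma=\frac{\Psi(u_1)-\Psi(u_0)}\Lambda.
\]
Then $\eta\le1/\log N$, so Step 1 applies. We have $\omega_0=(1+o(1))\tau$, and
comparison with an integral gives
$\Lambda=\log(\omega_0/\omega_T)+o(1)=(1+o(1))\log N$. In particular
$\gamma\to0$, and $\omega_t^{-1/2}=O(\gamma^2)$ for $0\le t\le T$.

Let $H=A+\gamma\Psi$. On $I$ we have $H''=(1+O(\gamma))A''$, so $D_H(u,v)$ lies
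between two positive constant multiples of $(u-v)^2$.

Let $U$ be the grid of $\lceil N\rceil+1$ equally spaced points from $-B$ to $B$.
Define a probability distribution on $U$ by
\[
p(u)=Z^{-1}\exp\big(-\omega_0D_H(u,u_0)\big).
\]
The grid point nearest to $u_0$ shows that $Z\ge1/2$, and clearly $Z\le|U|$.
Since $\omega_0=o(N)$ and $d\ge e^N$, we have $d\,p(u)\ge1$ for all $u\in U$.
Round each $d\,p(u)$ up or down so that the total is $d$. The resulting integers
are $r_u\,d\,p(u)$, with $r_u\in[1/2,2]$. Let $x\in I^d$ contain each $u\in U$
that many times, and use the loss
\[
g(\theta)=A(x^\top\theta)-\sum_{j=1}^d\theta_jH(x_j).
\]

\step{4}{Following the iterates.} Let $\nu_t$ be the law of $x_j$ when $j$ is
drawn from $\theta_t$, and let $\mu_t=x^\top\theta_t$ be its mean. Since
$\nabla_jg(\theta_t)=A'(\mu_t)x_j-H(x_j)$,
\[
\nu_t(u)\propto r_u\exp\big(-\omega_tH(u)+b_tu\big),\qquad
b_t=\omega_0H'(u_0)-\eta\sum_{s<t}A'(\mu_s).
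\]
Whenever $b_t/\omega_t=H'(c_t)$ for some $c_t\in I$, this reads
$\nu_t(u)\propto r_u\exp(-\omega_tD_H(u,c_t))$. In that case
\begin{equation}\label{eq:conc}
\sum_{u\in U}\nu_t(u)(u-c_t)^2=O(1/\omega_t)=O(\gamma^4),
\qquad\text{and hence}\qquad\mu_t=c_t+O(\gamma^2).
\end{equation}
To see this, let $h$ be the grid spacing and $\ell=\omega_t^{-1/2}$, so that
$h\le\ell\le B$. At least $\ell/(2h)$ grid points lie within $\ell$ of $c_t$, and
their unnormalized weights are bounded below by a positive constant. For each
integer $k\ge0$, there are $O(\ell/h)$ grid points at distance between $k\ell$
and $(k+1)\ell$ from $c_t$. Each has weight at most $2e^{-\kappa k^2}$, for a
constant $\kappa>0$. Summing over $k$ proves \eqref{eq:conc}.

We show by induction that $c_t$ exists and lies in $J=[u_0,(u_1+B)/2]$, starting
from $c_0=u_0$. Suppose this holds up to time $t<T$. By \eqref{eq:conc},
\[
\frac{b_{t+1}}{\omega_{t+1}}-\frac{b_t}{\omega_t}
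=\frac\eta{\omega_{t+1}}\big(H'(c_t)-A'(\mu_t)\big)
=\frac{\gamma\eta}{\omega_{t+1}}\big(\Psi'(c_t)+O(\gamma)\big).
\]
This is $O(\gamma)$, the interval $J$ is interior to $I$, and $H''$ is bounded
away from zero. So $c_{t+1}\in I$ exists, and $c_{t+1}-c_t=O(\gamma)$. Between
$c_t$ and $c_{t+1}$ we have $\Psi'/H''=(1+O(\gamma))/\Psi'(c_t)$, because
$(\Psi')^2=A''$. Cauchy's mean value theorem therefore gives
\[
\Psi(c_{t+1})-\Psi(c_t)=\frac{\gamma\eta}{\omega_{t+1}}\big(1+O(\gamma)\big),
\]
with an implied constant independent of $t$. These increments are positive, and
their sum so far is at most
$\gamma\Lambda(1+O(\gamma))=\Psi(u_1)-\Psi(u_0)+O(\gamma)$. Hence $c_{t+1}\in J$,
which completes the induction. Summing all $T$ increments gives
$c_T=u_1+O(\gamma)$.

\step{5}{Comparing loss and penalty.} By \eqref{eq:conc},
\[
g(\theta_t)=-\gamma\,\E_{\nu_t}\Psi-\big(\E_{\nu_t}A-A(\mu_t)\big)
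=-\gamma\Psi(c_t)+O(\gamma^3).
\]
It follows that
\[
g(\pi)-g(\theta_T)=(1+o(1))\frac{(\Psi(u_1)-\Psi(u_0))^2}{\log N}.
\]
On the other hand, $\nu_0(u)\le4\exp(-\omega_0D_H(u,u_0))$, and the entropy of
$\nu_T$ is at most $\log|U|$. By the data processing and Jensen inequalities,
\[
\DKL(\theta_T,\pi)\ge\DKL(\nu_T,\nu_0)\ge\omega_0D_H(\mu_T,u_0)-\log(4|U|)
=(1+o(1))\,\tau D_A(u_1,u_0).
\]
Now use \eqref{eq:valid} at $z=\pi$, with $\lambda_T=1/\tau$:
\[
\frac1{a_1}\ge(1-o(1))\frac{D_A(u_1,u_0)}{(\Psi(u_1)-\Psi(u_0))^2}\log N.
\]
Combine this with \eqref{eq:a2}, let $N\to\infty$, and then take the supremum
over $u_0,u_1$. This gives $\liminf\rho^\star(T,d)/\log N\ge\chi$.
\end{proof}

If \eqref{eq:three} holds on all of these instances, then $(1/\rho,1)$ is a valid
pair. Taking $d\ge e^T$ therefore shows that the leading term in Theorem
\ref{thm:time} cannot be reduced. Taking $T\ge\log d$ shows the same for Theorem
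\ref{thm:geometry}.

\section{Risk analysis: model aggregation}\label{sec:risk}

The restored term can absorb the noise in a risk calculation. We use the
fixed-design setting of \citet{paik2025}, which allows misspecification. The
columns $X_j$ of $X$ are nonrandom base predictors, the noise is
$\epsilon=Y-\E[Y]$, and the risk is the expected loss on an independent copy of
$Y$:
\[
\risk(\theta)=f(\theta)+\langle\xi,\theta\rangle,\qquad\xi=X^\top\epsilon/n.
\]
As a function of $\theta$, the risk is nonrandom.

\begin{theorem}\label{thm:risk}
In the setting of Corollary \ref{cor:egd}, suppose that $\|X_j\|_2\le\sqrt n$ for
all $j$, and that the $\epsilon_i$ are independent and sub-Gaussian with
parameter $\sigma^2$. Given $b,\delta>0$, set
\[
\lambda^*=\sigma\rho_d\sqrt{\frac2{n(\rho_db+\delta)}},\qquad
T=\max\Big\{2,\Big\lceil\frac1{\eta\lambda^*}\Big\rceil\Big\}.
\]
Then with probability at least $1-e^{-\delta}$,
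\[
\risk(\theta_T)-\min_{z:\,\DKL(z,\pi)\le b}\risk(z)
\le\sigma\sqrt{\frac{8(\rho_db+\delta)}n}+\frac{4\eta\rho_d\sigma^2}n.
\]
\end{theorem}

\begin{proof}
Let $z$ be a nonrandom minimizer over the KL ball, and put
$\beta=\rho_d/\lambda_T$. By \eqref{eq:three} and the Donsker-Varadhan
inequality,
\begin{align*}
\risk(\theta_T)-\risk(z)
&\le\lambda_Tb+\langle\xi,\theta_T-z\rangle-\frac1\beta\DKL(\theta_T,\pi)\\
&\le\lambda_Tb+\frac1\beta\log\sum_{j=1}^d\pi_j\,e^{\beta(\xi_j-\langle\xi,z\rangle)}.
\end{align*}
Since $\|X_j-Xz\|_2\le2\sqrt n$, each $\xi_j-\langle\xi,z\rangle$ is centered and
sub-Gaussian with parameter $4\sigma^2/n$. The sum thus has expectation at most
$\exp(2\beta^2\sigma^2/n)$. By Markov's inequality, with probability at least
$1-e^{-\delta}$,
\[
\risk(\theta_T)-\risk(z)\le\lambda_T\Big(b+\frac\delta{\rho_d}\Big)
+\frac{2\rho_d\sigma^2}{n\lambda_T}.
\]
The result follows from $\lambda_T\le\lambda^*$ and
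$1/\lambda_T\le1/\lambda^*+2\eta$.
\end{proof}

\paragraph{Comparison with existing literature.}
Proposition 4 of \citet{paik2025} has leading term
$2\sigma\sqrt{b(\log(2d)+\delta)/n}$. Its factor $\log d$ comes from bounding
$\|\xi\|_\infty$. The change of measure above is the standard way to avoid this
factor for explicitly regularized estimators \citep{alquier2024}. It requires
control of the estimator's divergence from the prior, which \eqref{eq:three}
supplies. Our constants are larger, so the gain is asymptotic in $d$, and outside
least squares they depend on the feature bound $B$. For least squares,
\citet{vaskevicius2020} and \citet{wegel2025} obtain localized bounds, which can
be faster, at a stopping time that depends on the unknown comparator and the
noise. The stopping time in Theorem \ref{thm:risk} is fixed in advance.

\section{Discussion}

For GLM losses, early-stopped mirror descent keeps a logarithmic fraction of the
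penalty term in the basic inequality of its explicit counterpart. For EGD run for
at least $\log d$ steps, the worst-case fraction is
$1/((\chi+o(1))\log\log d)$. This decays very slowly, and the extremal instance
needs a design whose tails are tuned to the stopping time. Both facts are
consistent with the close KL envelopes that \citet{paik2025} observe numerically.

Three questions remain. The first is whether the factor $\log\log d$ is needed in
Theorem \ref{thm:risk}; our lower bound concerns the training envelope and does
not settle this. The second is whether \eqref{eq:three} survives projection onto
a smaller constraint set, where \eqref{eq:onestep} becomes an inequality in the
wrong direction for Step 3 of the proof of Theorem \ref{thm:time}. The third is
the size of the second-order term in Theorem \ref{thm:sharp}.

\appendix
\section{Proofs for Section \ref{sec:basic}}

\subsection{Proof of Lemma \ref{lem:seq}}\label{app:seq}

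Put $y_j=\Psi(u_j)$, and define
\begin{align*}
P&=\sum_{1\le i<j\le T}\frac{D_A(u_j,u_i)}{j(j-1)},&
q&=\frac1T\sum_{j=2}^{T+1}D_A(\zeta,u_j),\\
\cE&=\sum_{1\le i<j\le T}\frac{(y_j-y_i)^2}{j(j-1)},&
W&=\frac1{mT}\sum_{i=1}^m\sum_{j=2}^{T+1}(y_i-y_j)^2.
\end{align*}
By \eqref{eq:chi}, it suffices to prove
$\chi W\le(\chi\log(T/m)+C_0)(P+q)$.

\step{1}{Diagonalizing $\cE$.} Let $\bar y_j$ be the mean of $y_1,\dots,y_j$, and
let $\delta_j=y_j-\bar y_{j-1}$ for $j\ge2$. The updating formulas for a sample
mean and variance are
\begin{equation}\label{eq:update}
\bar y_j-\bar y_{j-1}=\frac{\delta_j}j,\qquad
V_j:=\sum_{i=1}^j(y_i-\bar y_j)^2=\sum_{i=2}^j\frac{i-1}i\,\delta_i^2.
\end{equation}
We have $\sum_{i<j}(y_j-y_i)^2=(j-1)\delta_j^2+V_{j-1}$ and
$\sum_{j=i+1}^T\frac1{j(j-1)}=\frac1i-\frac1T$. Therefore
\begin{equation}\label{eq:diag}
\cE=\sum_{j=2}^T\frac{k_j}{j^2}\,\delta_j^2,\qquad
k_j=2j-1-\frac{j(j-1)}T\in[\,j,\,2j-1\,].
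\end{equation}
In particular, $V_j/j\le\sum_{i=2}^j\delta_i^2/i\le\cE$ for every $j\le T$.

Let $\Gamma=\bar y_T-\bar y_m=\sum_{j=m+1}^T\delta_j/j$ and
$R=\sum_{j=m+1}^T1/k_j$. By Cauchy-Schwarz, $\Gamma^2\le R\,\cE$. Moreover,
\[
\frac1{k_j}=\frac1{2j-1}+\frac{j(j-1)}{Tk_j(2j-1)}
\le\frac12\log\frac j{j-1}+\frac1{2T}.
\]
Together with $k_j\ge2$, this gives
\begin{equation}\label{eq:R}
R\le\frac12\log\frac Tm+\frac12\qquad\text{and}\qquad R\le\frac{T-1}2.
\end{equation}

\step{2}{Reducing $W$ to $\Gamma^2$.} Let $\tilde y$ be the mean of
$y_2,\dots,y_{T+1}$, and let $v=\frac1T\sum_{j=2}^{T+1}(y_j-\tilde y)^2$ be their
variance. Then
\[
W=(\bar y_m-\tilde y)^2+V_m/m+v.
\]
By \eqref{eq:update}, deleting any one of $T$ numbers with variance $v'$ moves
their mean by at most $\sqrt{v'/(T-1)}$. Comparing both $\bar y_T$ and $\tilde y$
with the mean of $y_2,\dots,y_T$, we get
\[
(\bar y_T-\tilde y)^2\le\frac{2(\cE+v)}{T-1}.
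\]
Since $\Gamma^2\le(T-1)\cE/2$, expanding the square gives
$(\bar y_m-\tilde y)^2\le\Gamma^2+4(\cE+v)$. Hence
\begin{equation}\label{eq:W}
W\le\Gamma^2+5(\cE+v).
\end{equation}
For least squares, $\chi=1/2$, $\cE=2P$, and $v\le2q$. So
$\chi W\le(R+5)(P+q)$, and \eqref{eq:R} proves the lemma with $C_0=6$.

\step{3}{Treating a general family.} Now let $I$ be compact, with implied
constants depending only on $A$ and $I$. For $u,u'\in I$, there are points $s,s'$
between them such that
\[
2D_A(u,u')=A''(s)(u-u')^2,\qquad(\Psi(u)-\Psi(u'))^2=A''(s')(u-u')^2.
\]
As $A''$ is Lipschitz and bounded away from zero on $I$, there is a constant
$C_1$ with
\begin{equation}\label{eq:local}
\frac{(\Psi(u)-\Psi(u'))^2}{1+C_1|\Psi(u)-\Psi(u')|}\le2D_A(u,u').
\end{equation}
The interval $\Psi(I)$ has finite length $\ell$, so \eqref{eq:local} gives
$\cE=O(P)$ and $v=O(q)$. In view of \eqref{eq:R} and \eqref{eq:W}, it remains to
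show that
\begin{equation}\label{eq:Gamma}
\Gamma^2\le(2R+O(1))P.
\end{equation}
This is immediate if $2RP\ge\ell^2$, since $|\Gamma|\le\ell$. We may therefore
assume $2RP<\ell^2$, and then $R\,\cE=O(1)$.

Define a second sequence by $h_1=\dots=h_m=0$ and $h_j=\bar h_{j-1}+j/k_j$ for
$m<j\le T$, where $\bar h_j$ denotes its running mean. Identity \eqref{eq:diag}
is an identity between quadratic forms. Applying it and its polarization gives
\[
\sum_{i<j\le T}\frac{(h_j-h_i)^2}{j(j-1)}=R,\qquad
\sum_{i<j\le T}\frac{(y_j-y_i)(h_j-h_i)}{j(j-1)}=\Gamma.
\]
Since $k_j\ge j$, we have $0\le h_j-\bar h_j\le1$ and
$0\le\bar h_j-\bar h_{j-1}\le1/j$. Thus $|h_j-h_i|\le1+\log(j/i)$ for $i<j$, and
\[
\sum_{i<j}(h_j-h_i)^4\le j\int_0^1(1-\log x)^4\,dx=65j.
\]
The left-hand side vanishes for $j\le m$, and $1/(j-1)\le3/k_j$. Consequently,
\[
\sum_{i<j\le T}\frac{(h_j-h_i)^4}{j(j-1)}\le195R.
\]
Two applications of Cauchy-Schwarz, together with \eqref{eq:local}, now give
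\begin{align*}
\Gamma^2
&\le\bigg(\sum_{i<j\le T}\frac{(y_j-y_i)^2}{j(j-1)(1+C_1|y_j-y_i|)}\bigg)
\bigg(\sum_{i<j\le T}\frac{(h_j-h_i)^2(1+C_1|y_j-y_i|)}{j(j-1)}\bigg)\\
&\le2P\Big(R+C_1\sqrt{195R\,\cE}\Big).
\end{align*}
As $R\,\cE=O(1)$, this proves \eqref{eq:Gamma}. \qed

\subsection{Proof of Lemma \ref{lem:kl}, and bounds on $\chi$}\label{app:kl}

Let $\psi(s)=\sqrt{s^2\log s^2-s^2+1}$, a continuous function on $[0,\infty)$.
Then $\DKL(\theta,\pi)=\frac1d\sum_j\psi(\sqrt{d\theta_j})^2$. For
$s\notin\{0,1\}$ and $x=\log s^2$,
\begin{equation}\label{eq:psi}
\psi'(s)^2=\frac{x^2}{x-1+e^{-x}}\le2+\max\{x,0\}.
\end{equation}
For $x<0$, the inequality follows from $e^{-x}\ge1-x+x^2/2$. For $x>0$, it is
equivalent to $(2+x)e^{-x}-2+x\ge0$. This last expression vanishes at $x=0$, and
its derivative is $1-(1+x)e^{-x}\ge0$.

Hence $\psi$ is $\sqrt K$-Lipschitz on $[0,\sqrt d]$, with $K=2+\log d$. By the
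Euclidean triangle inequality,
\[
\sqrt{\DKL(\theta,\pi)}-\sqrt{\DKL(z,\pi)}
\le\Big(K\sum_{j=1}^d\big(\sqrt{\theta_j}-\sqrt{z_j}\big)^2\Big)^{1/2}
\le\sqrt{K\DKL(z,\theta)}.
\]
The last step is the usual bound on squared Hellinger distance by KL divergence.
This proves the lemma. \qed

\medskip
Since $\psi(1)=0$, inequality \eqref{eq:psi} also gives
\[
r\log r-r+1\le\big(2+\max\{\log r,0\}\big)(\sqrt r-1)^2\quad\text{for all }r>0.
\]
We use this to bound $\chi$ on $I=[-B,B]$.
\begin{itemize}
\item For Poisson regression, $A(u)=e^u$ and $\Psi(u)=2e^{u/2}-2$. With
$r=e^{v-u}\le e^{2B}$,
\[
D_A(u,v)=e^u(r\log r-r+1)\le(2+2B)\big(e^{u/2}-e^{v/2}\big)^2.
\]
Hence $\chi\le1/2+B/2$.
\item For logistic regression, $A(u)=\log(1+e^u)$, and $\Psi(u)$ equals
$2\arctan(e^{u/2})$ up to an additive constant. Here $D_A(u,v)$ is the KL
divergence between two Bernoulli laws whose likelihood ratio is at most $e^B$. It
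is thus at most $2+B$ times the squared distance between their vectors of
square-root probabilities. These are unit vectors at angle
$|\Psi(u)-\Psi(v)|/2$. Hence $\chi\le1/2+B/4$.
\end{itemize}

\end{document}
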